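# How Much Must a Model Know? Optimal Ranking for Filtered Metrics in an Open World

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge graph completion (KGC) models score one triplet at a time, so the natural ideal is a model that knows the probability of every triplet. Filtered metrics, however, also reward knowing which facts hold together. We determine how much this knowledge is worth when each fact is missing from the test set with probability $\beta$. For MRR and Hits@K, ranking by probability secures a fraction $\beta$ of the best expected score, and no other use of these probabilities secures more. Given the joint probabilities of up to $t$ facts, the optimal asymptotic fraction for MRR is exactly $\tanh^2(t\operatorname{artanh}\sqrt\beta)$. Up to an absolute constant, this fraction is optimal for Hits@K and attainable for every monotone filtered metric. Missing facts also change the computational problem. Maximizing expected MRR has a polynomial-time approximation scheme for every fixed $\beta>0$, but is hard to approximate at $\beta=0$ under the Small Set Expansion Hypothesis.

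## 1 Introduction

A KGC model is evaluated by the filtered ranks of its test answers: the other known answers are removed before an answer is ranked. Yang, Lin and Zhang [1] studied this protocol when a fraction $\beta$ of the true answers is missing, and therefore not filtered. They showed that the MRR of a given model then grows only logarithmically with its strength.

We ask which ranking this protocol rewards most, and what a model must know to find it. Sorting candidates by their probability of being true is optimal for unfiltered metrics. Filtering breaks this, because a candidate costs nothing to those below it whenever it is a test answer too.

Consider the query "*Who are the nephews of Ann?*" on a family tree, where the training facts leave five families possible for Ann. Four have probability $0.21$ each and give her one nephew. The fifth has probability $0.16$ and gives her ten. Table 1 compares the ranking by probability with the ranking that puts the ten least likely candidates first. As the test set becomes more complete, the first ranking falls behind.

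**Table 1:** Expected filtered MRR, averaged over test triplets.

| Ranking | $\beta\to1$ | $\beta=0.5$ | $\beta=0$ |
|---|---|---|---|
| By probability | **0.26** | 0.28 | 0.31 |
| Ten least likely first | 0.22 | **0.32** | **0.68** |

Our contributions are as follows.

1. **The price of single-triplet scores.** For MRR and Hits@K, their optimal worst-case guarantee equals the sparsity $\beta$.
2. **An exact law for correlations.** With joint probabilities of up to $t$ facts, the optimal asymptotic guarantee for MRR is
$$\gamma_t(\beta)=\tanh^2\!\big(t\operatorname{artanh}\sqrt\beta\big).$$
For both MRR and Hits@K, correlations among $\Theta(1/\sqrt\beta)$ facts are necessary and sufficient for a constant fraction of the optimum.
3. **A computational separation.** Near-optimal rankings can be found in polynomial time in the open world. Under a standard hypothesis, they cannot in the closed world.

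## 2 Background and related work

**KG evaluation.** Filtering is due to Bordes et al. [2]. Our missing-fact model, the focus-on-top viewpoint, $p$-MRR and log-MRR come from [1]. Zhou et al. [3] study label sparsity empirically, and Moon et al. [4] propose metrics with better open-world consistency. These works compare given models. Yu and Ha [5] derive the Bayes-optimal order for one positive among sampled negatives, a setting in which answers do not filter one another.

**Probability ranking.** The probability ranking principle [6] is known to fail under dependent relevance [7, 8]. Expected average precision depends on weighted pairwise statistics [9], and marginal probabilities can incur large regret for the F-measure [10]. We know of no earlier approximation guarantee or impossibility result for filtered metrics based on joint probabilities of bounded order.

**Techniques.** The closest mathematical work is the approximate inclusion–exclusion of Linial and Nisan [11]. They use Chebyshev polynomials and duality to bound the probability of a union of $n$ events from its $t$-wise intersections, and the expression $\gamma_t(1/n)$ appears in their bound. We use the same classical polynomial. What is new is the reduction of filtered ranking to this extremal problem, the proof that it is exact at every $\beta$ and $t$, and the extension to all metrics. Our algorithm uses exhaustive sampling [12, 13] and shifting [14]. Our hardness result is a reduction from a theorem of Manurangsi [15].

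## 3 Optimal ranking problem

Fix a query with $n$ candidates, training answers excluded. Its set $A$ of full test answers is random, with an arbitrary law $D$ that we call the **belief**. One may think of $D$ as the conditional law of the closed world given the training graph.

As in [1], each answer is missing independently with probability $\beta\in[0,1)$, and $\alpha=1-\beta$. The remaining answers form the sparse test set $T$. Write $x_e=\mathbb I(e\in A)$, and let $q_1\ge\dots\ge q_n$ be the probabilities $\mathbb E x_e$ in sorted order. Put $q_i=0$ for $i>n$.

**Definition 3.1 (Value of a Ranking).** A *metric* is a nonincreasing function $h\ge0$ on the positive integers with $h(1)=1$. For a ranking $\sigma=(\sigma_1,\dots,\sigma_n)$, put
$$r(\sigma_k)=1+|\{\sigma_1,\dots,\sigma_{k-1}\}\setminus T|,\qquad V(\sigma)=\frac1\alpha\,\mathbb E\sum_{e\in T}h(r(e)),\qquad V^*=\max_\sigma V(\sigma).$$

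MRR has $h(r)=1/r$, and Hits@K has $h(r)=\mathbb I(r\le K)$. Over many independent queries, the average score per test triplet tends to $V(\sigma)/\mathbb E|A|$. Section 4.5 treats the per-query average used in [1].

**Definition 3.2 (Order-$t$ Rule).** An *order-$t$ rule* outputs a possibly random ranking from $h$, $\beta$ and the probabilities $P(S\subseteq A)$ with $|S|\le t$. The *guarantee* $\Gamma_t$ is the supremum of all $c$ such that some order-$t$ rule has $\mathbb EV\ge cV^*$ for all $n$ and $D$.

For MRR, the *asymptotic guarantee* $\Gamma_t^\infty$ is defined in the same way with $\mathbb EV\ge cV^*-Cq_1$, where $C$ may be any constant independent of $n$ and $D$.

The additive term has the size of the constant term in the logarithmic law of [1]. With $N$ certain answers, $q_1=1$ while $V^*\sim(\ln N)/\beta$. Our question is:

> *What fraction of the best expected score can a model secure if it knows the joint probabilities of at most $t$ facts?*

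## 4 Theoretical analysis on the optimal guarantee

Proofs are deferred to Appendix A. Let $J_k=x_{\sigma_1}+\dots+x_{\sigma_k}$, and let $\mathcal B(j,\alpha)$ denote a binomial variable. Conditioning on $A$ gives
$$V(\sigma)=\sum_{k=1}^n\mathbb E\big[x_{\sigma_k}\,g_k(J_{k-1})\big],\qquad g_k(j)=\mathbb E\,h\big(k-\mathcal B(j,\alpha)\big).\tag{1}$$
Put $H(N)=\sum_{k\le N}h(k)$ and $U(N)=\sum_{k\le N}g_k(k-1)$. Thus $U(N)$ is the value of a perfect ranking of $N$ certain answers.

### 4.1 Ranking by probability

**Theorem 4.1 (Order One).** For any metric, let $\kappa=\inf_N H(N)/U(N)$. Ranking by probability has value at least $\kappa V^*$, and
$$\beta\le\kappa\le\Gamma_1\le4\kappa .$$

Missing facts lower $U(N)$, which is the degradation found in [1]. The same degradation limits what any ranking can gain over the ranking by probability.

### 4.2 The exact law for MRR

An order-$t$ rule can compute the expectation of any polynomial of degree at most $t$ in the $x_e$. We therefore look for such a polynomial that approximates MRR in relative error.

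**Lemma 4.1 (Prefix Form of MRR).** For MRR there is a $c_0\ge0$, independent of $\sigma$, such that
$$V(\sigma)=c_0+\sum_{k=1}^{n-1}\frac{\mathbb E[J_k\,g_k(J_k-1)]}{k+1},\tag{2}$$
where terms with $J_k=0$ vanish. Moreover, for $0\le j\le k-1$ and $w=k-\alpha j$,
$$\frac1w\le g_k(j)\le\min\Big\{\frac4{3w},\ \frac1w+\frac2{w^2}\Big\}.\tag{3}$$

So the function to approximate is $1/(1-\alpha\rho)$, where $\rho$ is the density of true answers in a prefix. The next lemma is classical.

**Lemma 4.2 (Chebyshev Approximation).** For $0<\beta<1$ there is a polynomial $P_{t,\beta}$ of degree $t-1$ with
$$\gamma_t(\beta)\le(1-\alpha\rho)P_{t,\beta}(\rho)\le1\qquad(0\le\rho\le1).$$
At $\rho_i=\cos^2(i\pi/2t)$, $0\le i\le t$, the lower bound is attained for even $i$ and the upper bound for odd $i$.

**Theorem 4.2 (Achievability).** For MRR and $0<\beta<1$, any ranking $\hat\sigma$ that maximizes the order-$t$ objective
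$$S(\sigma)=\sum_{k=1}^{n-1}\frac1{k(k+1)}\,\mathbb E\Big[J_k\,P_{t,\beta}\Big(\frac{J_k-1}k\Big)\Big]$$
satisfies
$$V(\hat\sigma)\ge\gamma_t(\beta)\max\Big\{\frac34V^*,\ V^*-\frac{2q_1}\beta\Big\}.\tag{4}$$

The matching impossibility holds for all rules, whatever their running time. Call a metric *top-heavy* if $H(2N)/H(N)\to1$. Both MRR and Hits@K are top-heavy.

**Theorem 4.3 (Impossibility).** For every top-heavy metric and $0\le\beta<1$, we have $\Gamma_t\le\gamma_t(\beta)$. For MRR, we also have $\Gamma_t^\infty\le\gamma_t(\beta)$.

Since $\gamma_1(\beta)=\beta$, the three theorems give our main result.

**Corollary 4.1 (Exact Guarantees).** For MRR and every Hits@K, $\Gamma_1=\beta$. For MRR and every $t\ge1$,
$$\Gamma_t^\infty=\tanh^2\!\big(t\operatorname{artanh}\sqrt\beta\big),\qquad \tfrac34\,\Gamma_t^\infty\le\Gamma_t\le\Gamma_t^\infty .$$

The law has two regimes. When $\beta t^2$ is small, $\gamma_t\approx\beta t^2$, so pairwise probabilities are worth about four times as much as single ones. Beyond $t\approx1/\sqrt\beta$ the gain saturates, since $1-\gamma_t\le4e^{-2t\sqrt\beta}$.

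### 4.3 Arbitrary metrics

The cutoff in Hits@K prevents a direct relative approximation by polynomials of low degree. A randomized rule avoids this difficulty for all metrics at once.

**Theorem 4.4 (Universal Guarantee).** For every metric, $\Gamma_t\ge\frac1{720}\min\{1,\beta t^2\}$.

Since $\gamma_t(\beta)\le\min\{1,\beta t^2\}$, this is optimal up to an absolute constant for every top-heavy metric. In particular, the constant does not depend on $K$.

In the closed world, Theorem 4.3 says that no fixed order secures a positive fraction. The number of answers then takes the place of $1/\beta$.

**Corollary 4.2 (Bounded Number of Answers).** Restrict to beliefs with $|A|\le N$. For every metric, some order-$t$ rule secures the fraction $\frac1{2880}\min\{1,t^2\max(\beta,1/N)\}$. For Hits@1 and $\beta=0$, no order-$t$ rule secures more than $\pi^2t^2/(4N)$.

### 4.4 Computing the ranking

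Call a belief *explicit* if it is given as a list of answer sets with rational probabilities.

**Theorem 4.5 (Open World versus Closed World).** Consider MRR, and fix $t$, $\varepsilon>0$ and a rational $\beta$.

1. If $\beta>0$, a randomized polynomial-time order-$t$ rule attains (4) in expectation, up to a loss of $\varepsilon V^*$.
2. If $\beta>0$, a randomized polynomial-time algorithm attains $\mathbb EV\ge(1-\varepsilon)V^*$ on explicit beliefs.
3. If $\beta=0$, no such algorithm attains $\mathbb EV\ge n^{\varepsilon-1}V^*$, assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

### 4.5 Averaging within queries

Let $\mathfrak M(\sigma)$ be the expectation of $|T|^{-1}\sum_{e\in T}1/r(e)$, taken to be zero when $T$ is empty. The setting of [1] uses this average, with a fixed and large number $N$ of full test answers.

**Lemma 4.3 (Per-Query MRR).** Fix $0<\beta<1$. Uniformly over rankings and over beliefs with $|A|=N$, we have $\mathfrak M(\sigma)=(1+o(1))V(\sigma)/N$ as $N\to\infty$. The MRR instances for Theorem 4.3 can be taken with $|A|=N$ and $N\to\infty$.

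Thus Theorems 4.2 and 4.3 carry over to per-query MRR up to a factor $1+o(1)$.

## 5 Relationship between focus-on-top and probability ranking

Yang et al. recommend metrics that focus less on the top in order to relieve degradation. These metrics have a second benefit: they penalize single-triplet scoring less.

**Corollary 5.1 (Less Focus-on-Top Metrics).** Let $0<\beta<1$. For $p$-MRR, where $h(r)=r^{-p}$ and $0<p\le1$, we have $\kappa=\beta^p$. For log-MRR, where $h(r)=1/\log_2(1+r)$, we have $\kappa\ge1/\log_2(1+1/\beta)$.

In each case, ranking by probability secures the fraction $h(1/\beta)$.

## 6 Calculations on an artificial KG

The numbers in this paper are evaluations of formulas; no models were trained. For the family query of Section 1, let $Z\sim\mathcal B(10,\beta)$. The two rankings have values
$$0.21H(4)+\frac{0.16}\beta\,\mathbb E[H(4+Z)-H(4)]\qquad\text{and}\qquad\frac{0.16}\beta\,\mathbb EH(Z)+0.21\big(H(14)-H(10)\big),$$
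with limits taken at the endpoints. Dividing by $\mathbb E|A|=2.44$ gives Table 1.

Table 2 evaluates the exact law. Its first three rows use sparsities from the family tree experiments in [1].

**Table 2:** The optimal asymptotic guarantee for MRR.

| $\beta$ | $t=1$ | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|---|
| 0.65 | 0.650 | 0.955 | 0.995 | 0.999 |
| 0.37 | 0.370 | 0.789 | 0.944 | 0.986 |
| 0.15 | 0.150 | 0.454 | 0.708 | 0.859 |
| 0.01 | 0.010 | 0.039 | 0.085 | 0.145 |

## 7 Conclusion and future work

The sparsity of a test set determines what kind of knowledge a filtered metric rewards. A very sparse test set rewards the probabilities of single facts. A more complete one can reward correlations among about $1/\sqrt\beta$ facts, and can place a model with exact single-fact probabilities far below the optimum.

Our guarantees are worst-case, and we have not measured the gap on real KGs. For $t\ge2$, the non-asymptotic guarantee is determined only within a factor $4/3$ for MRR and within an absolute constant for Hits@K. The approximation scheme has a very large exponent, and a practical version remains to be found.

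## A Appendix: Proofs

We repeatedly use the identity
$$\sum_{k=1}^N\mathbb E\,h\big(1+\mathcal B(k-1,b)\big)=\frac{\mathbb EH(\mathcal B(N,b))}b\le\frac{H(N)}b\qquad(0<b\le1).\tag{5}$$
To see it, run $N$ trials with success probability $b$, pay $h(i)$ for the $i$-th success, and compute the expected payment trial by trial.

### A.1 Theorem 4.1

Let $u_k=g_k(k-1)=\mathbb Eh(1+\mathcal B(k-1,\beta))$. This sequence is nonincreasing, and $h(k)\le g_k(j)\le u_k$. By (1), ranking by probability has value at least
$$\sum_kq_kh(k)=\sum_k(q_k-q_{k+1})H(k).\tag{6}$$
By (1) and the rearrangement inequality,
$$V^*\le\sum_kq_ku_k=\sum_k(q_k-q_{k+1})U(k).$$
This proves the guarantee $\kappa$. Identity (5) gives $\kappa\ge\beta$.

For the upper bound, take $n=2N$. For $S\subseteq[n]$, let $D_S$ be uniform on $S$ and its complement. All single probabilities equal $1/2$, so an order-one rule behaves identically on all $D_S$. Listing the larger of the two sets first shows $V^*\ge U(N)/2$.

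If $S$ is uniformly random, so is $A$. The average over $S$ of the value of any fixed ranking is therefore
$$\tfrac12\sum_{k\le2N}\mathbb Eh\big(1+\mathcal B(k-1,1-\alpha/2)\big)\le H(2N)\le2H(N).$$
Hence $\Gamma_1\le4H(N)/U(N)$ for every $N$. ∎

### A.2 Lemma 4.1

The candidates outside $T$ have filtered ranks $1,\dots,n-|T|$. Thus
$$\alpha V(\sigma)=\sum_{k=1}^n\Big(\mathbb Eg_k(J_{k-1})-\frac1k\Big)+H(n)-\mathbb EH(n-|T|).$$
Let $\alpha c_0$ be the sum of the last two terms. The summand with $k=1$ is zero. For $Z\sim\mathcal B(j,\alpha)$, the identity $\mathbb E[Zf(Z)]=\alpha j\,\mathbb Ef(1+\mathcal B(j-1,\alpha))$ gives
$$g_{k+1}(j)-\frac1{k+1}=\mathbb E\frac{Z}{(k+1)(k+1-Z)}=\frac{\alpha j\,g_k(j-1)}{k+1}.$$
This proves (2).

Next, $g_k(j)=\mathbb E[1/(1+X)]$, where $X$ is a sum of independent Bernoulli variables and has mean $\mu=w-1$. Jensen's inequality gives the lower bound in (3). The upper bounds are trivial if $\mu=0$. Otherwise
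$$g_k(j)=\int_0^1\mathbb E(1-v)^X\,dv\le\int_0^1e^{-\mu v}\,dv=\frac{1-e^{-\mu}}\mu.$$
The last expression is at most $4/(3w)$ exactly when $(3-\mu)e^\mu\le3+3\mu$. This holds because
$$(3-\mu)e^\mu=\sum_{i\ge0}\frac{(3-i)\mu^i}{i!}\le3+2\mu+\mu\Big(\frac\mu2-\frac{\mu^3}{24}\Big)$$
and $\mu/2-\mu^3/24\le2/3$. Finally, $1-(1+\mu)e^{-\mu}\le\min\{1,\mu^2/2\}$, so
$$\frac{1-e^{-\mu}}\mu-\frac1{1+\mu}=\frac{1-(1+\mu)e^{-\mu}}{\mu(1+\mu)}\le\frac2{(1+\mu)^2}.\qquad∎$$

### A.3 Lemma 4.2

Let $C_t$ be the Chebyshev polynomial of the first kind, and let $\phi=\operatorname{artanh}\sqrt\beta$. Since $2/\alpha-1=\cosh2\phi$, we have $\Delta:=C_t(2/\alpha-1)=\cosh2t\phi$. Define
$$P_{t,\beta}(\rho)=\frac{\Delta-C_t(2\rho-1)}{(\Delta+1)(1-\alpha\rho)}.$$
The numerator vanishes at $\rho=1/\alpha$, so this is a polynomial of degree $t-1$. The claims follow from $|C_t|\le1$ on $[-1,1]$, from $C_t(2\rho_i-1)=(-1)^i$, and from $(\Delta-1)/(\Delta+1)=\tanh^2t\phi$. ∎

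### A.4 Theorem 4.2

Let $W(\sigma)$ be the sum in (2) with $g_k(j)$ replaced by $1/(k-\alpha j)$. Lemma 4.2 gives $\gamma_tW\le S\le W$, and (3) gives $W\le V-c_0\le\frac43W$.

The replacement is exact for $k=1$. For $k\ge2$, use $\mathbb EJ_k\le kq_1$ and $k-\alpha j\ge1+\beta(k-1)$ to obtain
$$V-c_0-W\le q_1\sum_{k\ge2}\frac2{(1+\beta(k-1))^2}\le\frac{2q_1}\beta .$$
If $\sigma^*$ maximizes $V$, then
$$V(\hat\sigma)\ge c_0+S(\hat\sigma)\ge c_0+S(\sigma^*)\ge\gamma_t\big(c_0+W(\sigma^*)\big).$$
The last bracket is at least $\frac34V^*$ and at least $V^*-2q_1/\beta$. ∎

### A.5 Theorem 4.3

First let $\beta>0$.

*Two laws with equal moments.* For nodes $\rho_0>\dots>\rho_t$, put $\omega_i=\prod_{l\ne i}(\rho_i-\rho_l)^{-1}$. Then $\omega_i$ has sign $(-1)^i$, and $\sum_i\omega_if(\rho_i)=0$ for every polynomial $f$ of degree below $t$. Taking the nodes of Lemma 4.2 and $f=P_{t,\beta}$ gives
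$$\sum_{i\text{ odd}}\frac{|\omega_i|}{1-\alpha\rho_i}=\gamma_t\sum_{i\text{ even}}\frac{|\omega_i|}{1-\alpha\rho_i}.\tag{7}$$

Move the last node from $0$ to a small $\eta>0$ and recompute the weights. Let $\mu_+$ put mass $c|\omega_i|/\rho_i$ at $\rho_i$ for each even $i$, and let $\mu_-$ do the same for each odd $i$. Choose $c>0$ small enough that both can be completed to probability measures by an atom at $0$. For $1\le s\le t$,
$$\int\rho^s\,d(\mu_+-\mu_-)=c\sum_i\omega_i\rho_i^{s-1}=0.$$
Put $I_\pm=\int\frac\rho{1-\alpha\rho}\,d\mu_\pm$. By (7) and continuity, $I_-/I_+\to\gamma_t$ as $\eta\to0$.

*The beliefs.* Take $B$ blocks of $N$ candidates, one of which is special. Choose a block uniformly at random. Draw $\rho$ from $\mu_+$ if that block is special, and from $\mu_-$ otherwise. Include each member of the chosen block in $A$ independently with probability $\rho$, and include nothing else.

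A nonempty set $S$ inside one block has probability $B^{-1}\int\rho^{|S|}d\mu_\pm$ of lying in $A$. A set meeting two blocks has probability $0$. So the input of an order-$t$ rule does not depend on which block is special.

*The optimum.* List the special block first. By (5) and $1-\alpha\rho\ge\beta$,
$$V^*\ge\frac{I_+}B\,\mathbb EH(\mathcal B(N,\beta)).\tag{8}$$

*The rule.* Fix a ranking and make the special block uniformly random. Condition on the block of $\sigma_k$ being chosen, which has probability $1/B$. The law of $\rho$ is then $\bar\mu=(1-1/B)\mu_-+\mu_+/B$.

Given $\rho$, the predecessors of $\sigma_k$ in its block lie in $T$ independently with probability $\alpha\rho$, and its other predecessors do not lie in $T$. Hence $r(\sigma_k)$ stochastically dominates $1+\mathcal B(k-1,1-\alpha\rho)$ and is independent of whether $\sigma_k\in T$. By (5), the average value is at most
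$$\frac1B\int\rho\sum_{k\le BN}\mathbb Eh\big(1+\mathcal B(k-1,1-\alpha\rho)\big)\,d\bar\mu\le\frac{H(BN)}B\Big(I_-+\frac{I_+}B\Big).$$
The same bound holds for a random ranking that is independent of the special block. So for every order-$t$ rule, one of the $B$ beliefs has
$$\frac{\mathbb EV}{V^*}\le\Big(\frac{I_-}{I_+}+\frac1B\Big)\frac{H(BN)}{\mathbb EH(\mathcal B(N,\beta))}.$$

The last factor tends to $1$ as $N\to\infty$. Indeed, $\mathcal B(N,\beta)\ge\beta N/2$ with probability tending to $1$, and $BN$ is within a bounded number of doublings of $\beta N/2$. Now let $B\to\infty$ and $\eta\to0$ to get $\Gamma_t\le\gamma_t$.

Also $q_1\le I_+/B$, so for MRR (8) gives $V^*/q_1\to\infty$ as $N\to\infty$. An additive term $Cq_1$ is therefore negligible, and $\Gamma_t^\infty\le\gamma_t$.

*The closed world.* Given an instance of sparsity $\beta>0$, regard the law of $T$ as a belief of sparsity $0$. This multiplies all values and $q_1$ by $\alpha$, and $P(S\subseteq T)=\alpha^{|S|}P(S\subseteq A)$. Any closed-world guarantee thus holds at every $\beta>0$, and is at most $\inf_{\beta>0}\gamma_t(\beta)=0$. ∎

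### A.6 Theorem 4.4

Assume $\beta>0$, since otherwise there is nothing to prove. On ranks $r\le n$, write $h(r)=\sum_{K=1}^na_K\mathbb I(r\le K)$ with $a_K\ge0$. The function
$$f(w)=\sum_Ka_K\Big(\frac K{K+w}\Big)^2$$
is convex and decreasing. For $b\in[0,1]$, put
$$w_b(\sigma_k)=(k-1-J_{k-1})+bJ_{k-1},\qquad F_b(\sigma)=\mathbb E\sum_{e\in A}f(w_b(e)).$$
Obtain $\sigma^\theta$ from $\sigma$ by selecting each candidate independently with probability $\theta$ and moving the selected ones, in order, to the front.

**(a)** *$V(\sigma)\le10F_\beta(\sigma)$.* Given $A$, the variable $X=r(e)-1$ is a sum of independent Bernoulli variables and has mean $w=w_\beta(e)$. Therefore
$$P(X<K)\le\mathbb E\exp(1-X/K)\le\exp\Big(1-\frac w{2K}\Big)\le10\Big(\frac K{K+w}\Big)^2.$$
The last step uses $\max_{s\ge0}(1+s)^2\exp(1-s/2)=16\exp(-1/2)<10$.

**(b)** *For $b\ge\beta$, $\max F_b\ge(\beta/b)\max F_\beta$.* Take $\theta=\beta/b$. Given $A$ and given that $e$ is selected, its value of $w_b$ in $\sigma^\theta$ has mean $\theta w_b(e)\le w_\beta(e)$. Jensen's inequality gives $\mathbb EF_b(\sigma^\theta)\ge\theta F_\beta(\sigma)$.

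**(c)** *For $\theta$ uniform on $[0,1]$, $\mathbb EV(\sigma^\theta)\ge F_\beta(\sigma)/6$.* Given $A$, $\theta$ and the selection of $e$, its new rank minus one has mean $\theta w$, where $w=w_\beta(e)$. Put $s=K/(K+w)$. By Markov's inequality, the new rank is at most $K$ with probability at least $1-\theta w/K\ge1-\theta/s$. Now use $\int_0^s\theta(1-\theta/s)\,d\theta=s^2/6$.

**(d)** *For $d=\lceil t/2\rceil$ and $b=\max\{\beta,d^{-2}\}$, an order-$t$ rule finds $\hat\sigma$ with $F_b(\hat\sigma)\ge\frac13\max F_b$.* If $b=1$, then $F_b$ depends only on single probabilities. Otherwise write
$$K+w_b(\sigma_k)=(K+k-1)\big(1-(1-b)\rho\big),\qquad\rho=\frac{J_{k-1}}{K+k-1}\in[0,1].$$
In $F_b$, replace $(1-(1-b)\rho)^{-2}$ by $P_{d,b}(\rho)^2$. The result is the expectation of a polynomial of degree at most $2d-1\le t$. It lies between $\gamma_d(b)^2F_b$ and $F_b$, and $\gamma_d(b)^2\ge\tanh^41>1/3$. Let $\hat\sigma$ maximize it.

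The rule outputs $\hat\sigma^\theta$ with uniform $\theta$. Since $F_\beta\ge F_b$, steps (a)–(d) give expected value at least $\beta V^*/(180b)$. Finally, $\beta/b\ge\frac14\min\{1,\beta t^2\}$. ∎

### A.7 Corollary 4.2

Let $\beta'=\max\{\beta,1/N\}$. Then $w_{\beta'}\le w_\beta+1$, so $F_{\beta'}\le F_\beta\le4F_{\beta'}$. Steps (a) and (c) above also hold at $\beta=0$. Applying (b) and (d) with $\beta'$ in place of $\beta$ proves the first claim.

For the second, use the beliefs of A.5, whose construction does not involve $\beta$. Under closed-world Hits@1, only the block of $\sigma_1$ can score. With probability $1-1/B$ this block is not special, and then
$$V\le\frac1B\int\frac\rho{1-\rho}\,d\mu_-=\frac cB\sum_{i\text{ odd}}\frac{|\omega_i|}{1-\rho_i}.$$
The atom of $\mu_+$ at $\rho_0=1$ gives $V^*\ge cN|\omega_0|/B$.

At $\eta=0$, the $|\omega_i|$ are the barycentric weights of the Chebyshev extreme points, which are proportional to $(1,2,\dots,2,1)$. Also $1-\rho_i=\sin^2(i\pi/2t)\ge i^2/t^2$. Letting $\eta\to0$ and $B\to\infty$ bounds the guarantee by $(2t^2/N)\sum_{i\text{ odd}}i^{-2}=\pi^2t^2/(4N)$. ∎

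### A.8 Theorem 4.5

Put $\Lambda=\sum_kq_k/k$. By (6), $q_1\le\Lambda\le V^*$.

**Lemma A.1 (Optimizing Prefix Objectives).** Let $\Phi(\sigma)=\sum_{k<n}k^{-1}\mathbb E\psi_k(J_k/k)$, where $|\psi_k'|,|\psi_k''|\le L$ on $[0,1]$. For each fixed integer $m\ge2$, a randomized polynomial-time algorithm finds $\sigma$ with
$$\mathbb E\Phi(\sigma)\ge\max\Phi-14L\Lambda/m.$$
It accesses the belief only through $\mathbb E[x_ex_{e'}]$, $\mathbb E\psi_k(z)$ and $\mathbb E[x_e\psi_k'(z)]$, assumed rational, where $z$ is an average of $m$ of the indicators, with repetition allowed.

*Proof.* Let $\bar q(k)=(q_1+\dots+q_k)/k$. Exchanging the order of summation gives
$$\sum_{k\ge1}\frac{\bar q(k)}k\le2\Lambda,\qquad\sum_{l\ge0}\bar q(2^l)\le2\Lambda.\tag{9}$$
Draw $u$ uniformly from $\{2m,\dots,3m-1\}$ and put $K_i=2^{u+im}$. Divide the positions into the windows $[1,K_0]$ and $(K_{i-1},K_i]$ for $i\ge1$, truncated at $n$. Let $\Phi_i$ be the part of $\Phi$ from window $i$, and let $\sigma^*$ maximize $\Phi$.

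We find a ranking $\pi^i$ for each window and then merge them. For window $0$, enumerate the first $K_0\le8^m$ entries and maximize $\Phi_0$ exactly. Now let $i\ge1$.

*Fractional solution.* For a doubly stochastic matrix $\lambda$, put
$$\rho_k(\lambda)=\frac1k\sum_ex_e\sum_{l\le k}\lambda_{el}\in[0,1].$$
This equals $J_k/k$ for a ranking, and it extends $\Phi_i$ to such matrices.

Split the window into at most $m^2$ intervals whose endpoints have ratio at most $1+1/m$. A *guess* assigns a list of $m$ candidates to each interval, so there are at most $n^{m^3}$ guesses. For $k$ in an interval, let $z_k$ be the average of the indicators on its list. Define
$$M(\lambda)=\sum_k\frac1k\,\mathbb E\Big[\psi_k(z_k)+\psi_k'(z_k)(\rho_k-z_k)-\frac L2(\rho_k-z_k)^2\Big],$$
summing over the terms of $\Phi_i$. Taylor's theorem gives
$$0\le\Phi_i(\lambda)-M(\lambda)\le L\sum_k\frac1k\,\mathbb E(\rho_k-z_k)^2.$$
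The function $M$ is a concave quadratic, so it can be maximized over $\lambda$ in polynomial time [16]. Do this for every guess, and keep the $\lambda$ with the largest $M$.

To see that some guess is good, sample each list uniformly with replacement from the first $k'$ entries of $\sigma^*$, where $k'$ ends the interval. Given $A$, the variable $z_k$ has mean $\rho_{k'}(\sigma^*)$ and variance at most $\rho_{k'}(\sigma^*)/m$. Also $|\rho_k-\rho_{k'}|\le1/m$. At $\sigma^*$ we therefore have
$$\mathbb E(\rho_k-z_k)^2\le\frac{\mathbb E(\rho_k+\rho_{k'})+\mathbb E\rho_{k'}}m\le\frac{3\bar q(k)}m.$$
So $\Phi_i(\lambda)\ge\Phi_i(\sigma^*)-(3L/m)\sum_k\bar q(k)/k$. By (9), the loss over all windows is at most $6L\Lambda/m$.

*Rounding.* Each candidate $e$ independently draws slot $l$ with probability $\lambda_{el}$, and $\pi^i$ sorts the candidates by slot. Those with slot at most $k$ form a prefix $R_k$ of $\pi^i$, whose size has mean $k$ and variance at most $k$. Put $\tilde\rho_k=k^{-1}\sum_{e\in R_k}x_e$, and extend $\psi_k$ beyond $1$ by its tangent line.

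Given $A$, the variable $\tilde\rho_k$ has mean $\rho_k(\lambda)$ and variance at most $\rho_k(\lambda)/k$. Hence
$$\mathbb E\psi_k(\tilde\rho_k)\ge\mathbb E\psi_k(\rho_k(\lambda))-\frac{Lq_1}{2k}.$$
The slots are independent of $A$, so
$$\mathbb E|\rho_k(\pi^i)-\tilde\rho_k|\le\frac{q_1}k\,\mathbb E\big||R_k|-k\big|\le\frac{q_1}{\sqrt k}.$$
The expected loss over all windows is at most $2Lq_1\sum_{k>K_0}k^{-3/2}\le4Lq_1/\sqrt{K_0}\le4L\Lambda/m$.

*Merging.* Fill the windows in order, using for window $i$ the earliest unused candidates of $\pi^i$. For $k$ in window $i\ge1$, the first $k$ entries of the merged ranking and of $\pi^i$ have at least $k-K_{i-1}$ candidates in common. Their densities therefore differ by at most $2K_{i-1}\bar q(K_{i-1})/k$ in expected absolute value.

Since $\sum_{k>K}k^{-2}\le1/K$, the loss in window $i$ is at most $2L\bar q(K_{i-1})$. Each power of two is a cut point with probability at most $1/m$. By (9), the expected total loss is at most $4L\Lambda/m$. Adding the three losses proves the lemma. ∎

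**Part 1.** For $t=1$, rank by probability. For $t\ge2$, apply the lemma with
$$\psi_k(\rho)=\frac k{k+1}\,\rho\,P_{t,\beta}(\rho-1/k),$$
so that $\Phi=S$. These polynomials have rational coefficients, and their derivatives are bounded in terms of $t$ and $\beta$. All required expectations have degree at most $t$. Take $m\ge14L/\varepsilon$ and repeat A.4.

**Part 2.** For $k\ge4/(\beta\varepsilon)$, take
$$\psi_k(\rho)=\frac k{k+1}\cdot\frac\rho{1-\alpha\rho+\alpha/k}.$$
For each of the finitely many smaller $k$, take the polynomial that interpolates the exact values $\psi_k(j/k)=kj\,g_k(j-1)/(k+1)$, $0\le j\le k$. Then $L$ depends only on $\beta$ and $\varepsilon$. By (2), (3) and $w\ge\beta k$,
$$\Phi\le V-c_0\le(1+\varepsilon/2)\Phi.$$
Apply the lemma with $m\ge28L/\varepsilon$.

**Part 3.** We use [15, Theorem 3]: under the stated assumptions, for every $\varepsilon>0$, the largest number of edges in a biclique of a bipartite graph cannot be approximated within $n^{1-\varepsilon}$ in polynomial time. It is proved by a randomized gap reduction, so it covers randomized estimation of the optimum.

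Take a bipartite graph with $n$ vertices on each side, and let $E^*$ be this optimum. The candidates are the left vertices, and $A$ is the neighborhood of a uniformly random right vertex. Listing the left side of an optimal biclique first gives $nV^*\ge E^*$.

Let $V_1^*$ be the optimal Hits@1 value. Any $k$ left vertices have at most $E^*/k$ common neighbors, so $nV_1^*\le(1+\ln n)E^*$.

For a ranking $\sigma$, put $G(\theta)=\mathbb E\sum_{e\in A}(1-\theta)^{r(e)-1}$, so that $V(\sigma)=\int_0^1G(\theta)\,d\theta$. The ranking $\sigma^\theta$ of A.6 has expected Hits@1 value at least $\theta G(\theta)$. Also $G(\theta)\le nq_1\le nV_1^*$. Thus
$$V^*\le V_1^*\int_0^1\min\{n,1/\theta\}\,d\theta=(1+\ln n)V_1^*,$$
and so
$$E^*\le nV^*\le(1+\ln n)^2E^*.$$

Values of rankings can be computed exactly. If an algorithm as in part 3 existed, the best of polynomially many runs would have value at least $\frac12n^{\varepsilon-1}V^*$ with high probability. For large $n$, this would estimate $E^*$ within $n^{1-\varepsilon/2}$, a contradiction. ∎

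### A.9 Lemma 4.3

When $|A|=N$, we have $k/N\le r(\sigma_k)\le k$. Condition on $A$ and on $\sigma_k\in T$. By Hoeffding's inequality, $\big||T|-\alpha N\big|\le N^{2/3}$ except with probability $\exp(-\Omega(N^{1/3}))$.

The exceptional event contributes at most $(N/k)\exp(-\Omega(N^{1/3}))$ to each of $\mathbb E[1/r]$ and $\mathbb E[1/(|T|r)]$, while $\mathbb E[1/r]\ge1/k$. Hence $\mathbb E[1/(|T|r)]=(1+o(1))\mathbb E[1/r]/(\alpha N)$ uniformly. Summing proves the first claim.

For the second, add $R$ extra candidates to the beliefs of A.5, and complete $A$ to size $N$ with a uniformly random set of extras. Given the chosen block and $\rho$, each joint probability of order at most $t$ is a polynomial in $\rho$ of degree at most $t$. The input of the rule therefore still does not depend on the special block. Bound (8) is unchanged.

Let $R\to\infty$ with $B$ and $N$ fixed. Each extra is an answer with probability at most $N/R$. So $q_1$ is eventually unchanged, and the extras contribute at most $N^2H(R+BN)/R\to0$ to the value of any ranking.

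An original candidate at position $k>\sqrt R$ has $1/r\le N/\sqrt R$. One at position $k\le\sqrt R$ is preceded by a true extra with probability at most $N/\sqrt R$, and false extras can only lower its score. Uniformly over rankings, the value is thus at most $o(1)$ more than the value of the induced ranking in the original instance. The bounds of A.5 follow. ∎

### A.10 Corollary 5.1

Extend both metrics to real arguments. For each, $y\mapsto h(1/y)$ is increasing and concave. For log-MRR, concavity follows from
$$\frac1{\ln(1+1/y)}=\int_0^1y^{1-s}(1+y)^s\,ds,$$
an average of weighted geometric means. Moreover,
$$\mathbb E\frac1{1+\mathcal B(k-1,\beta)}=\frac{1-\alpha^k}{\beta k}\le\frac1v,\qquad v=\max\{1,\beta k\}.$$
Jensen's inequality gives $u_k\le h(v)$, with $u_k$ as in A.1.

We claim that $h(v/\beta)\ge h(v)h(1/\beta)$ for $v\ge1$. For $p$-MRR this is an equality. For log-MRR, put $c=\log_2(1+1/\beta)\ge1$. The convex function $(1+v)^c-1-v/\beta$ vanishes at $0$ and $1$, so it is nonnegative for $v\ge1$, which is the claim.

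Since $k\le v/\beta$, we get $h(k)\ge h(1/\beta)u_k$, and hence $\kappa\ge h(1/\beta)$.

For $p$-MRR, convexity also gives $u_k\ge(1+\beta(k-1))^{-p}$. Thus $h(k)/u_k\to\beta^p$. As $H(N)\to\infty$, it follows that $H(N)/U(N)\to\beta^p$, so $\kappa=\beta^p$. ∎
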